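\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\thetabr}{\theta_{\mathrm{BR}}}
\DeclareMathOperator{\cone}{cone}

\title{What Is the Lead Worth in Strategic Classification?\\[4pt]
\large The Value of Steering Gradient Descent Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a decision-maker retrains faster than strategic agents adapt, the agents become the leaders of the game. We ask what this position is worth when the decision-maker fits a linear or logistic regression by gradient descent, starting each retraining from the current model. We prove that the answer cannot be computed, even approximately. In a fixed dimension, with fixed labels and bounded models, it is undecidable whether the agents can hold the prediction at a given point near one or can never make it positive. This holds at every ratio of update frequencies, and for linear regression even when each retraining runs to convergence. It follows from a universality theorem: every proper convex cone generated by a computably enumerable set is the set of predictions that the agents can induce in some regression problem. At polynomial horizons the corresponding gap problem is NP-hard. Strong convexity makes the value approximable, but even then it is undecidable whether the agents strictly prefer leading to following.
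\end{abstract}

\section{Introduction}

People who are scored by a predictive model also supply the data on which it is retrained. A group of them can therefore change its behavior in order to change the model. Sellers on a marketplace, for example, can alter how they describe their existing listings so that the next version of the ranking model favors a product they plan to launch.

The standard model of strategic classification \cite{hardt2016} lets the decision-maker move first. Zrnic, Mazumdar, Sastry and Jordan \cite{zrnic2021} showed that this order depends on update frequencies. A \emph{reactive} decision-maker, who updates much faster than the agents, hands them the lead, and play approaches the Stackelberg equilibrium in which the agents move first. In two regression examples they found that both sides prefer this outcome. They asked for general conditions under which leading or following is preferable.

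Answering that question requires knowing what the lead is worth. The Stackelberg equilibrium measures it by the best \emph{single} manipulation. This is the right measure if the decision-maker forgets the past between moves of the agents, as happens in \cite{zrnic2021}, where best responses are unique and the ratio of frequencies tends to infinity. But models are commonly updated from their current weights. If the training loss has many minimizers, as it does whenever the current features fail to span the parameter space, then the result depends on all earlier data, however fast the updates are. The agents can then use a \emph{sequence} of manipulations.

One might still expect a tractable theory. Gradient descent on a smooth convex loss never moves two models further apart, and for least squares a complete retraining is an orthogonal projection. We show that these dynamics can nevertheless carry out any computation, and that the agents can turn its outcome into a change of constant size in the model's predictions.

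\subsection{Our contribution}

We study a finite population with fixed labels, whose features depend affinely on the agents' action. The decision-maker runs gradient descent on the squared or logistic loss. Our first result describes the predictions that the agents can induce at given target points.

\begin{theorem}[Informal]
Let $\cC$ be a closed, pointed, full-dimensional convex cone whose generators can be listed by a computer program. There is a linear regression problem in which the closure of the set of inducible predictions is exactly $\cC$, at every ratio of update frequencies. The same holds, within the unit ball, for logistic regression.
\end{theorem}

The numbers of features, agent types and action coordinates depend only on the number of targets. The program affects only the numerical data. Our second result follows.

\begin{theorem}[Informal]
No algorithm approximates the agents' optimal long-run risk against linear or logistic regression, even to within a fixed constant. There is a single regression problem with rational data in which this risk is an uncomputable real number.
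\end{theorem}

In the linear regression problems behind the first statement, no constant manipulation has any value. The Stackelberg equilibrium says that the lead is worthless, whereas in fact it may give the agents arbitrarily large predictions.

Two further results show how much depends on long horizons and on flat directions of the loss. With only six action coordinates, it is NP-hard to tell whether the agents can raise a prediction to $1-\epsilon$ in polynomial time or can never raise it above $\epsilon$ (Theorem~\ref{thm:np}). If the loss is strongly convex, the value can be approximated (Proposition~\ref{prop:sc}). Yet even for least squares with condition number at most two, and agents who maximize their own mean prediction, it is undecidable whether they strictly prefer to lead (Theorem~\ref{thm:sc}). Thus, at any finite ratio of frequencies, no checkable condition for that preference is both necessary and sufficient.

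\subsection{Related work}

Our model of epochs is that of \cite{zrnic2021}, which builds on strategic classification \cite{hardt2016} and performative prediction \cite{perdomo2020}. Features that depend affinely on a parameter appear in the location-scale families of \cite{miller2021}. Control of a learner through its training data is studied as algorithmic collective action \cite{hardt2023}, sequential machine teaching \cite{lessard2019} and online data poisoning \cite{zhang2020}. These works give strategies and sufficient conditions for success.

A related literature studies optimal play against no-regret learners in finite games. Deng, Schneider and Sivan \cite{deng2019} showed that a leader can beat the Stackelberg value against mean-based learners, and asked whether optimal play can be computed at all. NP-hardness is known for fictitious play \cite{assos2024}, for multiplicative weights \cite{assos2025}, for broad classes of mean-based learners \cite{su2026}, and in rank-one games \cite{overman2026}. We consider a different learner, so our results do not settle the question of \cite{deng2019}. The obstruction we find is stronger, since it excludes approximation in any amount of time. For gradient descent, the closest result we know is by Chatziafratis, Roughgarden and Wang \cite{chatziafratis2019}. They show that online gradient descent for soft-margin support vector machines can simulate polynomial-space computations.

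Threshold problems for products of general matrices are classically undecidable \cite{paz1971,blondel2003}, as is approximation of the value of an unobservable Markov decision process \cite{madani2003}. These results do not apply directly here. A gradient step for least squares has a symmetric, nonexpansive linear part, and the agents can blend steps or stop them partway. Such restrictions can matter: for orthogonal matrices the strict threshold problem is decidable \cite{blondel2005}.

We borrow several tools. These are the encoding of Diophantine equations by matrix products (see, e.g., \cite{bell2008}), the dilation of a contraction to an isometry \cite{halmos1950}, and the view of repeated least-squares fitting as a sequence of projections \cite{evron2022}. The NP-hardness proof transports a vector by slowly rotating projections, as in the quantum Zeno effect \cite{aharonov1980}.

\subsection{Organization}

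Section~\ref{sec:model} sets up the model. Section~\ref{sec:dynamics} states the universality theorems. Section~\ref{sec:order} derives their consequences for the order of play, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the Appendix.

\section{Model}
\label{sec:model}

\subsection{Basic concepts and notation}

The population consists of $N$ types with positive weights $w_i$ summing to one. The agents jointly choose an action $\mu\in\cM=[0,1]^k$. Type $i$ has a fixed label $y_i$ and features $x_i(\mu)=x_i^0+X_i\mu\in\R^d$. All data are rational. The decision-maker's risk is
\[
L(\mu,\theta)=\sum_{i=1}^N w_i\,\ell(x_i(\mu),y_i;\theta).
\]
In \emph{linear regression}, $\ell=\frac12(y-x^\top\theta)^2$. In \emph{logistic regression}, $y\in\{0,1\}$ and $\ell=-yx^\top\theta+\log(1+e^{x^\top\theta})$. We scale the data so that $\nabla^2_\theta L\preceq I$.

Models lie in $\Theta=\{\theta\in\R^d:\|\theta\|\le B\}$, where $B\in[2,\infty]$. Norms are Euclidean for vectors and spectral for matrices. In epoch $t$ the agents choose $\mu_t$. The decision-maker then obtains $\theta_t$ from $\theta_{t-1}$ by $\tau$ steps of
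\begin{equation}
\label{eq:gd}
\theta\leftarrow\Pi_\Theta\big(\theta-\eta\nabla_\theta L(\mu_t,\theta)\big),
\end{equation}
where $\eta\in(0,1]$ and $\Pi_\Theta$ is the Euclidean projection. Unless stated otherwise, $\theta_0=0$. The ratio of update frequencies $\tau$ is a positive integer. For linear regression we also allow $\tau=\infty$, in which case $\theta_t$ is the limit of the iterates \eqref{eq:gd}.

\subsection{Rational agents facing a learner with memory}

The agents have a risk $R(\mu,\theta)$. Their \emph{leading risk} is
\[
V_\tau=\inf_{\mu_1,\mu_2,\ldots}\ \liminf_{T\to\infty}\ \frac1T\sum_{t=1}^T R(\mu_t,\theta_t).
\]
The dynamics are deterministic, so adaptive strategies give nothing more. If the decision-maker has a unique best response $\thetabr(\mu)$ to each $\mu$, the risk at the agents' Stackelberg equilibrium is $\SR^*=\min_\mu R(\mu,\thetabr(\mu))$.

We consider two kinds of objectives. In Section~\ref{sec:sc} the agents maximize their own mean prediction, as in the linear regression example of \cite{zrnic2021}. Elsewhere they care about the linear scores at $m$ given \emph{targets} $x_1^*,\dots,x_m^*$, as is usual in collective action and data poisoning. We write
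\[
q(\theta)=(\theta^\top x_1^*,\dots,\theta^\top x_m^*)
\]
and call these scores predictions. The \emph{inducible set} $\cQ\subseteq\R^m$ is the closure of the set of all $q(\theta_t)$, over all $t$ and all action sequences.

\section{Learning dynamics}
\label{sec:dynamics}

In this section we show that the inducible set can be as complicated as computability allows. A set $S\subseteq\Z^m$ is \emph{computably enumerable} if some program lists its elements. We write $\cone(S)$ for the convex cone it generates. A cone is \emph{proper} if it is closed and convex, has nonempty interior, and contains no line. We call $g$ an \emph{anchor} of a convex cone $\cC$ if
\[
\{v:\|v-g\|\le1\}\subseteq\cC\qquad\text{and}\qquad g^\top v\ge\|v\|\ \text{ for all }v\in\cC.
\]

\subsection{Linear regression}

\begin{theorem}
\label{thm:linear}
Given a program that lists a set $S\subseteq\Z^m$, and a vector $g\in\Z^m$, one can compute a linear regression problem with $m$ orthonormal targets, in which $d$, $k$ and $N$ depend only on $m$, such that the following hold for all $\eta\in(0,1]$, $\tau\le\infty$ and $B\in[2,\infty]$.
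\begin{enumerate}[label=(\roman*)]
\item $\cQ$ contains every point of $\cone(S)$ of norm at most one. If $B=\infty$, it contains all of $\cone(S)$.
\item $\cQ\subseteq\cC$ for every closed convex cone $\cC\supseteq S$ with anchor $g$.
\item The action $\mu=0$ leaves every model unchanged.
\end{enumerate}
\end{theorem}

By (iii), the agents can keep forever any predictions that they reach once. Every proper cone has an integer anchor, so (i) and (ii) give a characterization.

\begin{corollary}
\label{cor:cones}
Let $B=\infty$, let $\eta$ be rational and let $\tau$ be finite. A proper cone is the inducible set of some linear regression problem if and only if it is the closure of $\cone(S)$ for a computably enumerable $S\subseteq\Z^m$. The ``if'' direction holds for all $\eta$ and also for $\tau=\infty$.
\end{corollary}

The proof of Theorem~\ref{thm:linear} starts from matrices whose products generate $S$, and has to overcome two difficulties.

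The first is symmetry. A Hessian that moves information from one block of weights to another by a matrix $G$ also moves it back by $G^\top$. We add two coordinates that detect this. One of them stays zero under forward moves, and after any backward move it dominates the rest of the state permanently. This yields a single convex cone that is invariant under all moves. By convexity it is also invariant under partial and blended moves, so it controls every strategy of the agents.

The second is decay. Each step of the computation shrinks the state by a constant factor, so the output is extremely small. The agents collect it in a separate block of weights, through features of small magnitude $v$. One retraining adds about $v$ times the output to that block and erases only a $v^2$ fraction of its contents. Repeating the computation on the order of $1/v$ times gives an effect of constant size, while the model stays bounded.

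\subsection{Logistic regression}

\begin{theorem}
\label{thm:logistic}
Theorem~\ref{thm:linear} also holds for logistic regression, with $B=2$, every $\eta\in(0,1]$ and every finite $\tau$.
\end{theorem}

Approximating the logistic loss by a quadratic is not enough here, because the agents could accumulate the approximation error just as they accumulate the output. We add a few rare types with comparatively large features. They dominate the cubic term of the gradient and make it point into the invariant cone.

\section{Preferred order of play}
\label{sec:order}

\subsection{The value of leading}

A real number is \emph{upper semicomputable} if it is the limit of a computable decreasing sequence of rationals. Such a number need not be computable. An example is $1-\sum_j4^{-j}$, where the sum is over the indices $j\ge1$ of halting Turing machines.

\begin{theorem}
\label{thm:value}
Fix either loss, and fix $\eta$, $\tau$ and $B$ as in Theorem~\ref{thm:linear} or Theorem~\ref{thm:logistic}, respectively. The following hold for problems in which $d$, $k$ and $N$ are bounded by an absolute constant.
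\begin{enumerate}[label=(\alph*)]
\item With one unit target and $R=-q(\theta)$, it is undecidable whether $V_\tau=0$ or $V_\tau\le-1$, given that one of the two holds. If $B=\infty$, the second case can be replaced by $V_\tau=-\infty$. For linear regression this remains true for problems in which no constant action ever produces a positive prediction.
\item With two targets and $R=\|q(\theta)-(1,0)\|^2$, every upper semicomputable number in $(0,1)$ equals $V_\tau$ for some problem.
\end{enumerate}
\end{theorem}

Consequently, every sound procedure for certifying that a prediction cannot be pushed above $1/2$ fails to certify some problem in which it cannot even be made positive.

\begin{remark}
The linear regression case concerns a leader who chooses from a cube and a follower who runs gradient descent on a convex quadratic. Exchanging the players' names gives the same conclusions for a decision-maker who leads agents with convex quadratic risks.
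\end{remark}

\subsection{Polynomial horizons}

The strategies behind Theorem~\ref{thm:value} can take very long. Hardness also appears at short horizons.

\begin{theorem}
\label{thm:np}
Fix $\epsilon\in(0,1/2)$, $\eta\in(0,1]$, $\tau\le\infty$ and $B\in[2,\infty]$. Consider linear regression with $k=6$, a given unit initial model $\theta_0$ and one unit target. It is NP-hard to distinguish the following cases:
\begin{itemize}
\item the agents can reach $q(\theta_t)\ge1-\epsilon$ in polynomially many epochs and keep it there;
\item $q(\theta_t)\le\epsilon$ for all $t$ and all action sequences.
\end{itemize}
\end{theorem}

Gradient steps are nonexpansive, so errors in them add up at most linearly. For finite $\tau$, the gap at the polynomial horizon therefore survives a sufficiently small inverse-polynomial perturbation of the data or ridge penalty.

\subsection{Well-conditioned regression}
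\label{sec:sc}

Theorem~\ref{thm:value} uses losses with many minimizers, which \cite{zrnic2021} excludes by assumption. A standard contraction argument shows that it cannot hold under strong convexity.

\begin{proposition}
\label{prop:sc}
Let $B$ and $\tau$ be finite. Suppose that $\nabla_\theta^2L\succeq\lambda I$ on $\cM\times\Theta$ with $\lambda>0$, and that $R$ is continuous and $\beta$-Lipschitz in $\theta$. Put $\rho=(1-\eta\lambda)^\tau$, and let $v_T$ be the least average risk attainable over the first $T$ epochs. Then
\[
0\le\SR^*-V_\tau\le2\beta B\rho\qquad\text{and}\qquad|V_\tau-v_T|\le\frac{2\beta B\rho}{(1-\rho)T}.
\]
In particular, if $R$ and the parameters are computable, then $V_\tau$ can be computed to any accuracy.
\end{proposition}

The preferred order of play remains undecidable. In the next statement, agents who follow choose the least manipulation among their best responses.

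\begin{theorem}
\label{thm:sc}
Fix $\eta\in(0,1]$, a finite $\tau$ and $B\in[2,\infty]$. Let the agents maximize their mean prediction, so that $R(\mu,\theta)=-\sum_iw_i\,\theta^\top x_i(\mu)$. There is a computable family of linear regression problems, with $d$, $k$ and $N$ fixed, such that:
\begin{enumerate}[label=(\roman*)]
\item $\nabla_\theta^2L$ has condition number at most two for every $\mu$;
\item the agents' risk is zero at the Stackelberg equilibrium for either order of play;
\item it is undecidable whether $V_\tau<0$ or $V_\tau=0$.
\end{enumerate}
\end{theorem}

\section{Discussion}
\label{sec:discussion}

Update frequencies determine who leads, but the value of leading also depends on what the follower remembers. If the decision-maker restarts training from a fixed model in every epoch, the agents face a static problem. Under strong convexity they face a nearly static one once $\tau$ is large compared with $1/(\eta\lambda)$. Without such forgetting, their optimal risk can be uncomputable at every update frequency.

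These are worst-case results, and they do not contradict the convergence theorems of \cite{zrnic2021}. They leave room for useful sufficient conditions and for complete answers in narrower families. In our constructions each action coordinate moves several types together, in different directions. We do not know whether undecidability persists when all types receive the same shift, when each type moves independently, or when the agents choose only the order of single training examples.

\newpage
\appendix

\section{Proofs}

We use two standard facts. The first is the Davis--Putnam--Robinson--Matiyasevich theorem \cite{matiyasevich1993}: every computably enumerable set of integer tuples has the form $\{s:\exists\zeta\in\N^l,\ Q(s,\zeta)=0\}$ for an integer polynomial $Q$. Here $\N$ includes zero. Apply it to the set of pairs consisting of a program and a vector in $\Z^m$ that the program lists. This shows that $Q$ can be computed from a program for $S$, with degree and number of variables bounded in terms of $m$ alone.

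The second is that every rational positive semidefinite $n\times n$ matrix equals $Z^\top Z$ for a computable rational $4n\times n$ matrix $Z$. Indeed, symmetric elimination writes it as $\sum_{i\le n}c_iv_iv_i^\top$ with rational $v_i$ and rational $c_i\ge0$, and each $c_i$ is a sum of four rational squares.

Products of matrices below may be empty. We call a cone $\cC$ \emph{admissible} if it is closed and convex, contains $S$, and has anchor $g$.

\begin{lemma}
\label{lem:matrices}
From a program for $S$ and from $g$ one can compute rational $n\times n$ matrices $G_0=I,G_1,\dots,G_\nu$ of norm at most $2$, a rational $n\times m$ matrix $H$ of norm at most $1$, and a rational vector $u_0$ of norm at most $2$, with $n$ and $\nu$ depending only on $m$, such that:
\begin{enumerate}[label=(\alph*)]
\item For each $s\in S$ there is a product $W$ of the $G_a$ such that $H^\top Wu_0$ is a positive multiple of $s$.
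\item For each admissible $\cC$ there is a convex cone $K\ni u_0$, with anchor $(0,\dots,0,2,2)$, that is invariant under every $G_a$ and $G_a^\top$ and satisfies $H^\top K\subseteq\cC$ and $H\cC\subseteq K$.
\item If $m=1$ and $g=-2$, then $H^\top(W+W^\top)u_0\le0$ for every product $W$ of the $G_a$ and $G_a^\top$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $Q$ as above. Write $s=s^+-s^-$ and collect all variables into $\xi=(s^+,s^-,\zeta)\in\N^\nu$. Define the polynomial map
\[
f(\xi)=s+(1+\|s\|^2)\,Q(s,\zeta)^2\,g.
\]
Every element of $S$ is a value of $f$. If $Q(s,\zeta)=0$, then $f(\xi)\in S$. Otherwise $Q^2\ge1$, and $f(\xi)$ is a positive multiple of a vector within distance one of $g$. Hence all values of $f$ lie in every admissible cone.

Let $\phi(\xi)$ be the vector of all monomials up to a fixed bound on the degree of $f$. Then $\|\phi(0)\|=1$. Increasing $\xi_a$ by one acts linearly on $\phi(\xi)$. Let $M_a$ be a positive rational multiple of this linear map with $\|M_a\|\le1$. Let $F$ be a rational matrix with $\|F\|\le1$ such that $F\phi$ is a positive multiple of $f$. Let $O$ be the orbit of $\phi(0)$ under products of the $M_a$. Its elements have norm at most one. The set $FO$ contains a positive multiple of each $s\in S$ and lies in every admissible cone.

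Append two scalar coordinates. For $a\ge1$, and for a rational $c>0$ small enough that $\|H\|\le1$, define
\begin{align*}
G_a(z,\alpha,\beta)&=(M_az,\ \alpha+\beta,\ \beta),& Hq&=c\,(F^\top q,\ 0,\ g^\top q),
\end{align*}
and put $u_0=(\phi(0),1,0)$. The transposes are
\begin{align*}
G_a^\top(z,\alpha,\beta)&=(M_a^\top z,\ \alpha,\ \alpha+\beta),& H^\top(z,\alpha,\beta)&=c\,(Fz+\beta g).
\end{align*}
Products of the $G_a$ take $u_0$ to the vectors $(z,1,0)$ with $z\in O$. This gives (a).

For (b), let $K=K_1+K_2$, where
\[
K_1=\cone\{(z,1,0):z\in O\},\qquad K_2=\{(z,\alpha,\beta):\|z\|\le\beta,\ \alpha\ge0\}.
\]
For $a\ge1$, the matrix $G_a$ preserves both cones. Its transpose preserves $K_2$ and maps a generator $(z,1,0)$ of $K_1$ to $(M_a^\top z,1,1)\in K_2$. We have $H^\top K_1\subseteq\cC$ because $FO\subseteq\cC$. We have $H^\top K_2\subseteq\cC$ because $\|Fz\|\le\beta$ and $\cC$ contains the unit ball around $g$. For $q\in\cC$ we have $\|F^\top q\|\le\|q\|\le g^\top q$, so $Hq\in K_2$. Finally, $K_2$ contains the unit ball around $(0,2,2)$. On $K$ we have $\alpha,\beta\ge0$ and $\|z\|\le\alpha+\beta$, so $\|(z,\alpha,\beta)\|\le2\alpha+2\beta$. Thus $(0,2,2)$ is an anchor of $K$.

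For (c), omit all factors $G_0$. If no factor remains, the claim follows from $f(0)=-2Q(0,0)^2\le0$. Otherwise $W$ is block diagonal. Its first block has norm at most one. Its second block is a nonempty product of $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$, so its off-diagonal entries sum to at least one. Therefore $(W+W^\top)u_0=(z,\alpha,\beta)$ with $\|z\|\le2$ and $\beta\ge1$, and $Fz-2\beta\le0$.
\end{proof}

\begin{lemma}
\label{lem:proj}
From the same input one can compute rational orthogonal projections $P_1,\dots,P_\kappa$, a rational vector $p_0$ with $\|p_0\|\le1$, and a rational matrix $J$ with $J^\top J=I_m$, with all sizes depending only on $m$, such that:
\begin{enumerate}[label=(\alph*)]
\item For each $s\in S$ there is a product $P$ of the $P_j$ such that $J^\top Pp_0$ is a positive multiple of $s$.
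\item For each admissible $\cC$ there is a closed convex cone $\cK\ni p_0$ that is invariant under every $P_j$ and satisfies $J^\top\cK\subseteq\cC$ and $J\cC\subseteq\cK$.
\item If $m=1$ and $g=-2$, then $J^\top A^lp_0\le0$ for every nonnegative combination $A$ of the $P_j$ and every $l\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose rational matrices with $Z_a^\top Z_a=I-\frac14G_a^\top G_a$ for $0\le a\le\nu$, and $Z_*^\top Z_*=I-H^\top H$. The space is the orthogonal sum of two \emph{main blocks} $\R^n$ and a separate \emph{private block} for each of $Z_0,\dots,Z_\nu,Z_*$. Let $\iota_1,\iota_2$ be the inclusions of the main blocks, and define
\[
Y_au=(u,\ \tfrac12G_au,\ Z_au),\qquad Jq=(Hq,\ 0,\ Z_*q).
\]
In each case the third entry lies in the corresponding private block, and all other private blocks are zero. Then $Y_a^\top Y_a=2I$ and $J^\top J=I$. The projections $P_j$ are
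\[
E_1=\iota_1\iota_1^\top,\qquad E_2=\iota_2\iota_2^\top,\qquad \Gamma_a=\tfrac12Y_aY_a^\top\quad(0\le a\le\nu).
\]
Put $p_0=\frac12\iota_1u_0$. Direct multiplication gives $E_1\Gamma_0E_2\Gamma_a\,\iota_1u=\frac1{16}\iota_1G_au$. Since $J^\top\iota_1=H^\top$, part (a) follows from Lemma~\ref{lem:matrices}(a).

For (b), let $\cK$ be the closure of
\[
\iota_1K+\iota_2K+\textstyle\sum_aY_aK+J\cC.
\]
In every summand, both main components $p^{(1)},p^{(2)}$ lie in $K$. So $E_1$ and $E_2$ preserve $\cK$. The map $Y_a^\top$ sends $Y_au$ to $2u$. On every other summand the private block of $Z_a$ vanishes, and $Y_a^\top p=p^{(1)}+\frac12G_a^\top p^{(2)}\in K$. So $\Gamma_a$ preserves $\cK$. Likewise, $J^\top$ sends $Jq$ to $q$, and on every other summand $J^\top p=H^\top p^{(1)}\in\cC$.

For (c), let $X,X'\in\{\iota_1,\iota_2,Y_0,\dots,Y_\nu\}$. Then $X^\top X'$ is one of
\[
0,\quad I,\quad 2I,\quad \tfrac12G_a,\quad \tfrac12G_a^\top,\quad I+\tfrac14G_a^\top G_b.
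\]
Hence $\iota_1^\top A^l\iota_1$ is a nonnegative combination of products $W$ of the $G_a$ and $G_a^\top$. It is symmetric, so it equals the same combination of the matrices $\frac12(W+W^\top)$. The vector $A^lp_0$ vanishes on the private block of $Z_*$. Therefore $J^\top A^lp_0=\frac12H^\top(\iota_1^\top A^l\iota_1)u_0\le0$ by Lemma~\ref{lem:matrices}(c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

Take the objects of Lemma~\ref{lem:proj}. Write $\theta=(p,q)$, where $p$ lies in the space of that lemma and $q\in\R^m$. The targets are the coordinate vectors of $q$. The action is $\mu=(\mu_0,\mu_1,\dots,\mu_\kappa,\mu',\mu'')$; from now on subscripts on $\mu$ denote coordinates. Let
\begin{equation}
\label{eq:loss}
L(\mu,\theta)=\frac\gamma2\Big(\|p_0-\mu_0p\|^2+\sum_{j=1}^\kappa\|\mu_j(I-P_j)p\|^2+\|\mu'p-\mu''Jq\|^2\Big).
\end{equation}
Each coordinate of each vector in \eqref{eq:loss} is the residual of one type, with a fixed label and features linear in $\mu$. Give the types equal weights and multiply all features and labels by a small rational number. This produces \eqref{eq:loss} with some $\gamma\le1/(\kappa+3)$, so $\nabla^2_\theta L\preceq I$. At $\mu=0$ the gradient vanishes, which proves (iii).

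\paragraph{Proof of (ii).}
Put $h=\eta\gamma$ and $A=\sum_{j\ge1}\mu_j^2P_j$. Before projection, one gradient step is
\begin{equation}
\label{eq:step}
\begin{aligned}
p^+&=\Big(1-h\sum_{j=0}^\kappa\mu_j^2-h\mu'^2\Big)p+hAp+h\mu'\mu''Jq+h\mu_0p_0,\\
q^+&=(1-h\mu''^2)\,q+h\mu'\mu''J^\top p.
\end{aligned}
\end{equation}
All coefficients are nonnegative. By Lemma~\ref{lem:proj}(b), the step preserves $\cK\times\cC$. So does $\Pi_\Theta$, which multiplies its argument by a positive scalar. This cone is closed and contains $\theta_0=0$. It therefore contains every $\theta_t$, also when $\tau=\infty$.

\paragraph{Proof of (i).}
First let $\tau=B=\infty$. An epoch then projects $\theta$ orthogonally onto the set of minimizers of $L(\mu,\cdot)$. We use three kinds of action, in which all unlisted coordinates are zero.
\begin{itemize}
\item $\mu_0=1$ replaces $p$ by $p_0$ and keeps $q$.
\item $\mu_j=1$, for one $j\ge1$, replaces $p$ by $P_jp$ and keeps $q$.
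\item $(\mu',\mu'')=(1,v)$ projects onto $\{p=vJq\}$. Since $J^\top J=I$, the new value of $q$ is $(q+vJ^\top p)/(1+v^2)$.
\end{itemize}
Fix $s\in S$, and let $b=J^\top Pp_0$ be the positive multiple of $s$ given by Lemma~\ref{lem:proj}(a). A \emph{cycle} loads $p_0$, applies the factors of $P$, and plays the third action. After $i$ cycles, $q$ has become
\[
(1+v^2)^{-i}q+vb\sum_{l=1}^i(1+v^2)^{-l}=q+ivb+O(v).
\]
For each fixed $t$, the error is uniform over $i\le t/v$ as $v\to0$. So the agents can move $q$ along the segment from $q$ to $q+tb$ with arbitrarily small error.

Now let $q^*=\sum_lt_ls_l$, with $t_l\ge0$ and $s_l\in S$. Split each term into the same large number of equal parts, and add the parts in cyclic order. Then $q$ ends arbitrarily near $q^*$ and stays arbitrarily near the segment $[0,q^*]$. If $\|q^*\|\le1$, we can thus keep $\|q\|\le3/2$. With $v\le1/2$ we also have $\|p\|\le1$, so $\|\theta\|<1.9$ after every epoch.

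For each of the three actions the Hessian is a multiple, at most one, of an orthogonal projection. The gradient iterates therefore move along the segment from the starting model to its projection. So a constraint with $B\ge2$ is never active. If $\tau$ is finite, the agents hold each action for enough epochs to approximate this finite sequence of projections as closely as desired. \qed

\subsection{Proof of Corollary~\ref{cor:cones}}

Let $\cC$ be proper. Its dual cone $\cC^*$ has nonempty interior. If the interiors of $\cC$ and $\cC^*$ were disjoint, some $y\ne0$ would be nonnegative on $\cC$ and nonpositive on $\cC^*$. Then $y\in\cC^*$ and $y^\top y\le0$, a contradiction. So the interiors share a rational point, and a suitable large multiple of it is an integer anchor. If $\cC$ is the closure of $\cone(S)$, Theorem~\ref{thm:linear} now gives $\cQ=\cC$.

Conversely, for finite $\tau$ the prediction $q(\theta_t)$ is continuous in the actions. If $\eta$ is rational and $B=\infty$, it is a computable rational vector for rational actions. Thus $\cQ$ is the closure of a computably enumerable set of rational vectors. If $\cQ$ is a convex cone, clearing denominators gives the required $S$. \qed

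\subsection{Proof of Theorem~\ref{thm:logistic}}

We use Lemma~\ref{lem:matrices} directly. Write $\theta=(p,q)$ with $p=(p^{(1)},p^{(2)})\in\R^n\times\R^n$ and $q\in\R^m$, so that $d=2n+m$. The targets are the coordinate vectors of $q$. Put $p_0=(u_0/2,0)$. Consider the symmetric linear maps
\begin{align*}
T_a\theta&=(G_a^\top p^{(2)},\,G_ap^{(1)},\,0)\quad(0\le a\le\nu),& E_1\theta&=(p^{(1)},0,0),\\
T_*\theta&=(Hq,\,0,\,H^\top p^{(1)}),& E_2\theta&=(0,p^{(2)},0),
\end{align*}
together with the zero map. Each has norm at most $2$. For admissible $\cC$, each preserves the cone $\cK=K\times K\times\cC$. Concatenating the anchors of the three factors gives an anchor $\bar g$ of $\cK$, and $\bar g$ does not depend on $\cC$.

\paragraph{The population.}
Choose positive rationals $\omega$ and $\Lambda$ with $\omega\|\bar g\|^2\le\frac12$ and $\omega\Lambda^2\ge8d^2$. We create one group of types for each map $T$ in the list. Factor
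\[
I-\tfrac14T-\omega\bar g\bar g^\top=\sum_{i=1}^{4d}a_ia_i^\top
\]
with rational $a_i$; the left side is positive semidefinite. Taking traces gives $\sum_{i\ge1}\|a_i\|^2\le2d$, so $\sum_{i\ge1}\|a_i\|^4\le4d^2$. Give these points weights $\pi_i=1$, and add the point $a_0=\Lambda\bar g$ with weight $\pi_0=\omega/\Lambda^2$. Then
\[
\sum_{i\ge0}\pi_ia_ia_i^\top=I-\tfrac14T.
\]
The group has two action coordinates $\mu_T,\mu_T'$. Let $D_T$ be the diagonal matrix that multiplies $p$ by $\mu_T$ and $q$ by $\mu_T'$. Point $i$ has features $2\delta D_Ta_i$, for a small rational $\delta>0$. We split it into two types, with a fraction $(1+b_i)/2$ labeled one and the rest labeled zero. Its average logistic loss is
\[
\log\big(2\cosh(\delta a_i^\top D_T\theta)\big)-b_i\,\delta a_i^\top D_T\theta.
\]
All $b_i$ are zero except in the group of the zero map. In that group the $a_i$ span $\R^d$, so we can choose rational $b_i\in(-1,1)$ with $\sum_i\pi_ib_ia_i=b\,(p_0,0)$ for some $b>0$. Finally we normalize all weights by a common factor $\gamma\le1$. Part (iii) holds because all features vanish at $\mu=0$.

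Let $\psi(x)=x-\tanh x$ and $h=\eta\gamma\delta^2$, and let $\mu_0$ be the first action coordinate of the group of the zero map. Before projection, a gradient step is
\begin{equation}
\label{eq:logstep}
\theta^+=\Big(I-h\sum_TD_T^2\Big)\theta+h\sum_TD_T\Big(\tfrac14TD_T\theta+\delta^{-1}\Psi_T(D_T\theta)\Big)+\frac{hb\mu_0}{\delta}(p_0,0),
\end{equation}
where $\Psi_T(u)=\sum_{i\ge0}\pi_i\,\psi(\delta a_i^\top u)\,a_i$. Choose $\delta$ small enough that $2\delta\|a_i\|\le1$ for all points, that $\delta^2$ times the number of groups is at most one, and that $\nabla_\theta^2L\preceq I$.

\paragraph{Proof of (ii).}
Since $\psi'=\tanh^2$, we have $|\psi(x)|\le|x|^3/3$ for all $x$, and $\psi(x)\ge x^3/6$ on $[0,1]$. Let $u\in\cK$ with $\|u\|\le2$. Since $\bar g^\top u\ge\|u\|$, the term $i=0$ of $\Psi_T(u)$ equals $t\bar g$ with
\[
t\ge\tfrac16\omega\Lambda^2\delta^3\|u\|^3\ge\tfrac43d^2\delta^3\|u\|^3.
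\]
The sum of the other terms has norm at most $\frac13\delta^3\|u\|^3\sum_{i\ge1}\|a_i\|^4\le t$. As $\cK$ contains the unit ball around $\bar g$, it follows that $\Psi_T(u)\in\cK$.

The matrices $D_T$ and $I-h\sum_TD_T^2$ multiply $p$ and $q$ by nonnegative scalars, so they preserve $\cK$. Hence every term of \eqref{eq:logstep} lies in $\cK$ when $\theta\in\cK\cap\Theta$. The projection $\Pi_\Theta$ also preserves $\cK$. Thus $q(\theta_t)\in\cC$ for all $t$.

\paragraph{Proof of (i).}
Let $\mathcal R$ be the closure of the set of reachable models. Activate a single group, with $D_T=\sigma D$ for a fixed $D$, and let $\sigma\to0$.

For a group other than that of the zero map, \eqref{eq:logstep} reads $\theta^+=\theta-h\sigma^2D(I-\frac14T)D\theta+O(\sigma^4)$. This is an Euler scheme for
\begin{equation}
\label{eq:flow}
\dot\theta=-D(I-\tfrac14T)D\theta.
\end{equation}
An epoch corresponds to time $\tau h\sigma^2$, which tends to zero. The flow does not increase $\|\theta\|$. So the part of $\mathcal R$ in the interior of $\Theta$ is invariant under \eqref{eq:flow}.

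For the group of the zero map, with $\mu_0=\sigma$ and the other coordinate zero, the step is $\theta^+=\theta+(hb\sigma/\delta)(p_0,0)+O(\sigma^2)$. In the limit we can therefore add $p_0$ to $p$, provided the path stays in the interior of $\Theta$.

Suppose that $(0,q)\in\mathcal R$ with $\|q\|\le3/2$. Add $p_0$, and then apply flows with $D=\mathrm{diag}(I,0)$ and $T\in\{T_0,\dots,T_\nu,E_1,E_2\}$. These keep $q$ fixed, keep $\|p\|\le1$, and multiply $p$ by $e^{-t}\exp(tT/4)$. Let $\mathcal P$ be the closure of the set of positive multiples of all vectors $p$ obtained in this way. It does not depend on $q$, and it is invariant under each $\exp(tT)$ with $t\ge0$. It is therefore invariant under $E_i=\lim_{t\to\infty}e^{-t}\exp(tE_i)$. Moreover,
\[
\lim_{t\downarrow0}t^{-1}E_2\exp(tT_a)(u,0)=(0,G_au),\qquad
\lim_{t\downarrow0}t^{-1}E_1\exp(tT_0)(0,u)=(u,0).
\]
Hence $(Wu_0,0)\in\mathcal P$ for every product $W$ of the $G_a$. Fix a nonzero $s\in S$. By Lemma~\ref{lem:matrices}(a), some fixed finite sequence of flows produces a vector $\hat p$ for which the direction of $H^\top\hat p^{(1)}$ is as close as desired to that of $s$.

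From $(\hat p,q)$, run \eqref{eq:flow} for one unit of time with $T=T_*$ and $D=\mathrm{diag}(I,vI)$. Then
\[
\dot p^{(1)}=-p^{(1)}+\tfrac v4Hq,\qquad \dot q=-v^2q+\tfrac v4H^\top p^{(1)}.
\]
This adds $\frac v4(1-e^{-1})H^\top\hat p^{(1)}+O(v^2)$ to $q$, uniformly over $\|q\|\le3/2$. Next run the flow with $T=E_1$ and $D=\mathrm{diag}(I,0)$. In the limit it returns $p$ to zero, and the limit lies in the closed set $\mathcal R$.

Repeating this cycle $O(1/v)$ times adds any prescribed positive multiple of $H^\top\hat p^{(1)}$ to $q$, with error $O(v)$, as long as $\|q\|\le3/2$. So the agents can follow segments in the direction of any $s\in S$ with arbitrarily small error. Splitting $q^*\in\cone(S)$ into small parts as in the proof of Theorem~\ref{thm:linear} shows that $q^*\in\cQ$ whenever $\|q^*\|\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:value}}

In both parts $R$ is a continuous function of $q(\theta)$. By property (iii), $V_\tau$ is its infimum over $\cQ$.

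\paragraph{Part (a).}
Given a Turing machine, let $S=\{1\}$ if it halts and $S=\emptyset$ otherwise. A program listing $S$ simulates the machine. Apply Theorem~\ref{thm:linear} or Theorem~\ref{thm:logistic} with $m=1$ and $g=-2$. If the machine does not halt, then $(-\infty,0]$ is admissible and $0\in\cQ$, so $V_\tau=0$. If it halts, then $1\in\cQ$, and $[0,\infty)\subseteq\cQ$ when $B=\infty$. Distinguishing the cases would decide the halting problem.

It remains to consider a constant action in the linear regression problem. The matrix $A$ in \eqref{eq:step} is then fixed and positive semidefinite. Let $\cK_A$ be the closed convex cone generated by the vectors $A^lp_0$ and $-A^lJ$ for $l\ge0$. By Lemma~\ref{lem:proj}(c) and the inequality $J^\top A^lJ\ge0$, we have $J^\top p\le0$ on $\cK_A$. So \eqref{eq:step} and $\Pi_\Theta$ preserve $\cK_A\times(-\infty,0]$, and the prediction is never positive.

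\paragraph{Part (b).}
Let $\omega\in(0,1)$ be upper semicomputable, and define $r>0$ by $1/(1+r^2)=\omega$. Let
\[
S=\{(a,b)\in\Z^2:b>0,\ -b\le a<rb\}.
\]
For $a,b>0$, the condition $a<rb$ is equivalent to $\omega<b^2/(a^2+b^2)$. This can be confirmed in finite time whenever it holds, so $S$ is computably enumerable. The closure $\cC$ of $\cone(S)$ is the proper cone generated by $(-1,1)$ and $(r,1)$. Apply Theorem~\ref{thm:linear} or Theorem~\ref{thm:logistic} with an integer anchor of $\cC$. The point of $\cC$ nearest to $(1,0)$ is $\frac r{1+r^2}(r,1)$. It has norm less than one, so it lies in $\cQ\subseteq\cC$. Its squared distance from $(1,0)$ is $\omega$, so $V_\tau=\omega$. \qed

\subsection{Proof of Theorem~\ref{thm:np}}

Put $\delta=\epsilon/4$. H{\aa}stad \cite{hastad2001} proved that the following is NP-hard. Given equations $\prod_{j\in c}\xi_j=b_c$ in variables $\xi\in\{\pm1\}^n$, distinguish the case where some assignment satisfies at least a $1-\delta$ fraction from the case where none satisfies more than a $\frac12+\delta$ fraction. By repeating all equations equally often, we may assume that their number is a square $M^2\ge4$. Index the variables by $\Z_n$.

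Consider the space with orthonormal basis $e_{i,c}$, where $i\in\Z_n$ and $c$ is an equation. Define the unit vectors
\[
\chi(i,\xi)=\frac1M\sum_cb_c\Big(\prod_{j\in c}\xi_j\Big)e_{i,c}.
\]
Let $U_0=I$ and $U_1e_{i,c}=e_{i+1,c}$. Let $U_2$ change the sign of $e_{i,c}$ exactly when $i\in c$. These are orthogonal matrices that permute the vectors $\chi(i,\xi)$: the matrix $U_1$ advances $i$, and $U_2$ flips $\xi_i$. Write $\theta=(p,p')$ and set
\[
L(\mu,\theta)=\frac\gamma2\sum_{a=0}^2\|\mu_aU_ap-\mu_a'p'\|^2,\qquad\gamma=\frac1{3nM^2}.
\]
This is linear regression with equal weights, zero labels and six action coordinates. The initial model is $(\chi(0,\mathbf 1),0)$, and the target is $(\frac1M\sum_ce_{0,c},0)$. At the model $(\chi(i,\xi),0)$ the prediction is zero if $i\ne0$. If $i=0$, it is $2\,\mathrm{sat}(\xi)-1$, where $\mathrm{sat}(\xi)$ is the fraction of equations satisfied. Gradient steps do not increase $\|\theta\|$, so $\Pi_\Theta$ is inactive.

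\paragraph{No assignment is good.}
Let $\Omega$ be the convex hull of zero and all $\chi(i,\xi)$. It is invariant under each $U_a$ and $U_a^\top$. With $h=\eta\gamma$, a gradient step is
\[
p^+=\Big(1-h\sum_a\mu_a^2\Big)p+h\sum_a\mu_a\mu_a'U_a^\top p',\qquad
p'^+=\Big(1-h\sum_a\mu_a'^2\Big)p'+h\sum_a\mu_a\mu_a'U_ap.
\]
Suppose that $p\in s\Omega$ and $p'\in s'\Omega$ with $s,s'\ge0$. After the step the same holds with $(s,s')^\top$ multiplied by
\[
I-h\sum_a\begin{pmatrix}\mu_a\\-\mu_a'\end{pmatrix}\begin{pmatrix}\mu_a\\-\mu_a'\end{pmatrix}^{\!\top}.
\]
This matrix has nonnegative entries and norm at most one. Initially $(s,s')=(1,0)$, so $s\le1$ and $p\in\Omega$ at all times. Hence the prediction never exceeds $2\delta\le\epsilon$.

\paragraph{Some assignment $\xi$ is good.}
If only the pair $(\mu_a,\mu_a')=(\sin\varphi,\cos\varphi)$ is active, complete retraining projects onto the subspace of vectors $(u\cos\varphi,\,U_au\sin\varphi)$. Increase $\varphi$ from $0$ to $\pi/2$ in $l$ equal steps. This sweep maps $(u,0)$ to $\cos^l(\frac\pi{2l})\,(0,U_au)$, and $\cos^l(\frac\pi{2l})\ge1-\frac{\pi^2}{8l}$. A reverse sweep with $a=0$ returns the vector to the first block, with the same factor.

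At most $2n$ applications of $U_1$ and $U_2$ take $\chi(0,\mathbf 1)$ to $\chi(0,\xi)$. They require at most $4n$ sweeps. With $l=\lceil5n/\delta\rceil$, the product of the factors is at least $1-\delta$. Each of the at most $4nl$ retrainings is approximated to within $\delta/(4nl)$ by $\lceil h^{-1}\log(4nl/\delta)\rceil$ gradient steps, and these errors add at most linearly. After polynomially many epochs the prediction is at least $(1-\delta)(1-2\delta)-\delta\ge1-\epsilon$. The action $\mu=0$ keeps it there. \qed

\subsection{Proof of Proposition~\ref{prop:sc}}

For each action $\mu$, an epoch is a $\rho$-contraction of $\Theta$ with fixed point $\thetabr(\mu)$. Constant play therefore gives $V_\tau\le\SR^*$. Every epoch ends within $2B\rho$ of the current best response, so its risk is at least $\SR^*-2\beta B\rho$.

If the same actions are applied from two different models, the total risks differ by at most $\Delta=2\beta B\rho/(1-\rho)$. So every block of $T$ epochs has total risk at least $Tv_T-\Delta$. Repeating an optimal block gives total risk at most $Tv_T+\Delta$ per block. This proves the second bound. Finally, $v_T$ is the minimum of a computable function over a cube, and so it is computable. \qed

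\subsection{Proof of Theorem~\ref{thm:sc}}

Given a Turing machine, take $S$ and $g=-2$ as in the proof of Theorem~\ref{thm:value}(a), and apply Lemma~\ref{lem:proj}. Here $J$ is a unit vector. Let $\theta=p$, choose an integer $\Lambda$ with $\Lambda^2\ge\kappa+2$, and set
\[
L(\mu,p)=\frac\gamma2\Big(\|\Lambda p\|^2+\|p_0-\mu_0p\|^2+\sum_{j=1}^\kappa\|\mu_j(I-P_j)p\|^2+\|\mu_*(I-JJ^\top)p\|^2+(\mu_*J^\top p)^2\Big),
\]
with $\gamma\le1/(4\Lambda^2)$. As before, each scalar residual defines a type $(x,y)$. Pair the type of the last residual with an identical copy, and pair every other type with $(-x,-y)$. This leaves the average loss unchanged and makes the mean feature vector $c\mu_*J$ for a constant $c>0$. Thus
\[
R(\mu,p)=-c\,\mu_*J^\top p.
\]
The last two terms of the loss sum to $\mu_*^2\|p\|^2$. The Hessian therefore lies between $\gamma\Lambda^2I$ and $2\gamma\Lambda^2I$, which proves (i). With $h$ and $A$ as in \eqref{eq:step}, a gradient step is
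\begin{equation}
\label{eq:scstep}
p^+=\Big(1-h\Lambda^2-h\mu_*^2-h\sum_{j=0}^\kappa\mu_j^2\Big)p+hAp+h\mu_0p_0,
\end{equation}
and its first coefficient is at least $1/2$.

For (ii), let the agents commit to an action $\mu$. The best response is the limit of gradient descent from zero, so it lies in the closed convex cone generated by the $A^lp_0$. Lemma~\ref{lem:proj}(c) gives $R\ge0$ there, with equality if $\mu_*=0$. Hence $\SR^*=0$. If instead the decision-maker commits to $p$, the agents set $\mu_*=\mathbf 1\{J^\top p>0\}$ and all other coordinates to zero. The decision-maker's resulting risk is uniquely minimized at $p=0$, where $R=0$.

For (iii), suppose first that the machine does not halt. Then \eqref{eq:scstep} and $\Pi_\Theta$ preserve the cone $\cK$ associated with $\cC=(-\infty,0]$. So $R\ge0$ in every epoch, and $V_\tau=0$.

Suppose that the machine halts, and let $P$ be a product of projections with $J^\top Pp_0>0$. From $p=0$, one epoch with only $\mu_0=1$ gives a positive multiple of $p_0$ of norm less than one. With only $\mu_j=1$ for some $j\ge1$, a run of $l$ steps multiplies $p$ by
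\[
(1-h\Lambda^2)^lP_j+(1-h\Lambda^2-h)^l(I-P_j).
\]
After division by the positive number $(1-h\Lambda^2)^l$, this tends to $P_j$. Holding the action for each factor of $P$ long enough therefore gives $J^\top p>0$. One further epoch with only $\mu_*=1$ multiplies $p$ by a positive number, since $\tau$ is finite, and has negative risk. All earlier epochs have risk zero, and $\Pi_\Theta$ is inactive throughout.

By continuity, there are $\delta,\delta'>0$ such that this block of actions has total risk at most $-\delta'$ from every starting model of norm at most $\delta$. A fixed number of epochs with $\mu=0$ then returns the model to that neighborhood at zero risk. Repeating the extended block gives $V_\tau<0$. Thus $V_\tau<0$ exactly when the machine halts. \qed

\end{document}
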